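# Learning a dense Hopfield teacher is computationally equivalent to tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A student can infer the pattern of a noisy $p$-body Hopfield teacher from order $N^{p-1}$ examples, but the task is expected to be computationally hard for $p\ge3$. We prove that it is equivalent to tensor PCA. For every $p\geq3$ and every teacher temperature above the critical one, we construct polynomial-time maps that turn the examples into a Gaussian observation of the couplings, and back. The maps know neither the pattern nor the temperature, and they apply to general paramagnetic mean-field couplings. For $N^{p-1}\ll M\ll N^{3p/2-2}$ examples, they lose an arbitrarily small fraction of the data, although the examples may be far fewer than the couplings. At finite load $\alpha$, they lose a constant factor, and no such map with vanishing error can retain more than a fraction $1-4^{-\alpha}$. Under the tensor PCA conjecture, the whole signal retrieval phase is therefore hard, and efficient learning takes order $N^{3p/2-2}$ examples, with no logarithmic gap.

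## 1 Introduction

A Hopfield network stores binary patterns of length $N$ in the pairwise couplings of a spin system [1]. Dense Hopfield networks use $p$-body couplings instead, which raises the storage capacity to order $N^{p-1}$ [2, 3]. They can also serve as generative models. In the teacher-student setting [4], a teacher network draws $M$ examples from its Gibbs distribution, and a student tries to infer the teacher pattern $\xi^*$ from them.

Thériault and Tantari [5] derived the phase diagram of this problem for $p\ge3$ with the replica method. Below a critical teacher temperature $T_{\rm crit}$, each example is correlated with $\xi^*$ and learning is easy. Above it, retrieval sets in through a first-order transition at a finite load $\alpha=Mp!/N^{p-1}$. They found that the paramagnetic state remains locally stable at every load. Following a general conjecture on such transitions [6], they argued that the global retrieval phase ($gR$) is computationally hard.

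A phase diagram cannot settle this point, nor tell us how many examples an efficient student needs. A natural benchmark is the Gaussian spiked tensor model, or tensor PCA, whose replica-symmetric equations [7] match those of [5] on the Nishimori line. However, equal free entropies do not imply equal algorithmic difficulty, and the two kinds of data are very different. At finite load, the student's Hebbian couplings are a sum of order $N^{p-1}$ known rank-one terms in a space of dimension of order $N^p$. The central limit theorem of [8] for sums of tensor powers requires many more terms than dimensions.

The closest earlier work concerns matrices. Brennan and Bresler [9] and Bresler and Harbuzova [10] connected the spiked covariance and spiked Wigner models by polynomial-time reductions. For tensors, known reductions lead from planted clique variants and noisy parity to tensor PCA [11, 12], or change the law of the noise entry by entry [13]. Dudeja and Hsu [14] proved parallel lower bounds for tensor PCA and non-Gaussian component analysis against memory-bounded algorithms. None of these results converts a Gaussian tensor into Gibbs samples of a $p$-body model, or conversely.

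In this work, we construct both conversions and determine when they can be made lossless. In Section 2, we review what is needed about tensor PCA. In Section 3, we define the teachers and the notion of reduction. In Sections 4.1 and 4.2, we state the equivalence and its limit at finite load. In Sections 4.3 and 4.4, we apply it to the hard phase and to dataset noise. In Section 4.5, we build the reductions. The estimates that they rely on are proved in the Appendices.

## 2 Overview of tensor PCA

Fix $p\ge3$. For $\sigma\in\{-1,1\}^N$ and $A\subset\{1,\dots,N\}$, write $\sigma_A=\prod_{i\in A}\sigma_i$, and let
$$\phi(\sigma)=(\sigma_S)_{|S|=p}\in\mathbb R^D,\qquad D=\binom Np .$$
In tensor PCA [15], one observes
$$Y=\lambda\,\phi(\xi^*)+W,\tag{1}$$
where $\xi^*$ is uniform and $W$ is a standard Gaussian vector. We say that an algorithm *recovers* $\xi^*$ if, for some $\delta>0$ and all large $N$, its output $\hat\xi\in\{-1,1\}^N$ satisfies $|\langle\hat\xi,\xi^*\rangle|\ge\delta N$ with probability at least $\delta$.

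With unlimited computation, recovery becomes possible at $\lambda$ of order $N^{-(p-1)/2}$ [7]. Known efficient algorithms need $\lambda$ of order $N^{-p/4}$. We will use the following result of Li [16, Theorems 2.11 and 2.12]. For all $\lambda_0,\delta>0$, there is a polynomial-time algorithm that, given (1) with $\lambda=\lambda_0N^{-p/4}$, achieves $|\langle\hat\xi,\xi^*\rangle|\ge(1-\delta)N$ with probability at least $1-\delta$.

**Tensor PCA conjecture.** *No polynomial-time algorithm recovers $\xi^*$ from (1) when $\lambda=o(N^{-p/4})$.*

Evidence comes from low-degree polynomials [17] and from reductions [11, 12]. The usual version of the conjecture also reveals the entries with repeated indices, so it implies this one. We assume the conjecture only in Corollary 2(a).

## 3 Teacher-student setting

### 3.1 Paramagnetic teachers

A $p$-body network with couplings $J\in\mathbb R^D$ has Gibbs distribution
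$$Q_J(\sigma)\propto\exp\langle J,\phi(\sigma)\rangle .$$
The teacher of [5], at inverse temperature $\beta^*=1/T^*$, corresponds to
$$J=\theta\,\phi(\xi^*),\qquad\theta=\beta^*p!\,N^{1-p}.\tag{2}$$
Its critical inverse temperature is
$$\beta_{\rm crit}=\inf_{0<x\le1}\frac{I(x)}{x^p},\qquad I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

Our results hold for a larger class. Let $\mathbb E_0$ be the uniform average over $\sigma$. Fix any $B>0$ and $r>1$, and define
$$\mathcal J=\Big\{J:\ \max_S|J_S|\le BN^{1-p},\quad\mathbb E_0\,e^{r\langle J,\phi\rangle}\le2\Big\}.$$
The first condition is the mean-field scaling. The second one places the network strictly inside its paramagnetic phase. No low-rank structure is assumed.

**Lemma 1.** *Fix $\beta_0<\beta_{\rm crit}$ and $P\ge1$. There are $B$ and $r$ such that, for large $N$, $\mathcal J$ contains all the teachers (2) with $0\le\beta^*\le\beta_0$. For independent uniform patterns $\xi^1,\dots,\xi^P$, it also contains $\theta\sum_\mu\phi(\xi^\mu)$ with probability tending to one.*

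The proof is in Appendix A.

### 3.2 Reductions

We compare two ways of observing $J$:

- In $\mathcal E(M)$, we receive $M$ independent examples from $Q_J$.
- In $\mathcal G(m)$, we receive $\sqrt m\,J+W$, which we call a Gaussian observation of *size* $m$.

For the teacher (2), $\mathcal G(m)$ is tensor PCA with $\lambda=\theta\sqrt m$.

We write $\mathcal A\to_\varepsilon\mathcal B$ if a randomized polynomial-time map, which does not depend on $J$, sends the data of $\mathcal A$ to within total variation distance $\varepsilon$ of the data of $\mathcal B$ for every $J\in\mathcal J$. This is Le Cam's comparison of experiments [18] with an efficiency requirement. Any algorithm for any inference task in $\mathcal B$ then gives one in $\mathcal A$, with success probability lower by at most $\varepsilon$. As usual for such reductions, we allow exact real arithmetic and Gaussian sampling.

Throughout, we use
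$$\alpha=\frac{Mp!}{N^{p-1}},\qquad M_*=N^{3p/2-2}.$$

## 4 Results and Discussion

### 4.1 Examples vs Gaussian noise

**Theorem 1.** *Let $p\ge3$ and $\varepsilon\in(0,1)$.*

*(a) For every $\alpha_1>0$, there is $L$ such that, for large $N$, $\alpha\ge\alpha_1$ and $M\le M_*$,*
$$\mathcal G(LM)\to_\varepsilon\mathcal E(M)\to_\varepsilon\mathcal G(M/L).$$

*(b) There is $\alpha_0$ such that, for large $N$, $\alpha\ge\alpha_0$ and $M\le M_*/\alpha_0$,*
$$\mathcal G\big((1+\varepsilon)M\big)\to_\varepsilon\mathcal E(M)\to_\varepsilon\mathcal G\big((1-\varepsilon)M\big).$$

Part (b) says that one example is worth one observation of the entire coupling tensor in unit Gaussian noise, for every task and every algorithm. This holds although an example has $N$ bits and the tensor has $D$ entries. At the lower end of the range, the number of examples is only about $\alpha_0D/N$.

### 4.2 Loss at finite load

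The condition of large load in Theorem 1(b) is necessary, even for maps with unlimited running time.

**Theorem 2.** *Fix $\beta_0,\rho>0$, and let $N\to\infty$ along a sequence on which the load tends to $\alpha\in(0,\infty)$. Suppose that randomized maps send $\mathcal E(M)$ to $\mathcal G(\rho M)$, or $\mathcal G(M/\rho)$ to $\mathcal E(M)$, with total variation error tending to zero uniformly over the teachers (2) with $0\le\beta^*\le\beta_0$. Then*
$$\rho\le1-4^{-\alpha}.$$

The proof is in Appendix F. The examples contain $\alpha$ bits per coupling, and a Gaussian vector described at that rate has relative distortion at least $4^{-\alpha}$. Together, the two theorems show that, for $M=o(M_*)$, lossless conversion is possible exactly when $\alpha\to\infty$. The threshold for lossless equivalence thus lies at the scale $N^{p-1}$ of the storage capacity.

### 4.3 The hard phase

In this Section, the teacher is (2) with fixed $0<\beta^*<\beta_{\rm crit}$ and uniform $\xi^*$.

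**Corollary 1.** *Let $N^{p-1}\le m=o(M_*)$. Polynomial-time recovery is possible from $O(m)$ examples if and only if it is possible in tensor PCA with some $\lambda=O(\sqrt m\,N^{1-p})$.*

*Proof.* Given an algorithm on either side with success probability $\delta$, compose it with the corresponding map of Theorem 1(a) for $\varepsilon=\delta/2$. Surplus examples can be discarded, and surplus signal can be removed by adding noise. ∎

For $m=N^{p-1}$, this identifies the claim of [5] with a statement about a Gaussian model. The $gR$ phase is hard at every finite load if and only if tensor PCA is hard at every constant multiple of its statistical threshold. We can also locate the end of the hard phase.

**Corollary 2.**

*(a) Under the tensor PCA conjecture, no polynomial-time algorithm recovers $\xi^*$ from $o(N^{3p/2-2})$ examples.*

*(b) For all $\eta,\delta>0$, a polynomial-time algorithm achieves $|\langle\hat\xi,\xi^*\rangle|\ge(1-\delta)N$ with probability at least $1-\delta$ from $\eta N^{3p/2-2}$ examples.*

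*Proof.* Since $\sqrt{M_*}\,N^{1-p}=N^{-p/4}$, part (a) follows from Corollary 1 with $m=\max(M,N^{p-1})$. For (b), we may assume $\eta\le1$. Theorem 1(a) gives an instance of (1) with $\lambda$ a constant multiple of $N^{-p/4}$, to which we apply the algorithm of [16]. ∎

For $p=3$, the statistical and algorithmic thresholds are therefore of order $N^2$ and $N^{5/2}$. For $p=4$, they are of order $N^3$ and $N^4$. The lower bound covers students of any interaction order and temperature, as well as algorithms unrelated to Hopfield networks. Since $0\in\mathcal J$, the reductions also transfer the problem of distinguishing the examples from i.i.d. random memories.

### 4.4 Dataset noise vs dataset size

Model (1) depends on the temperature and the size only through $[\beta^*]^2m$. Applying Theorem 1(b) once in each direction gives the following.

**Corollary 3.** *Fix $\beta_1,\beta_2\in(0,\beta_{\rm crit})$ and $\varepsilon\in(0,1)$, and let $N^{p-1}\ll M\ll M_*$. For large $N$, a polynomial-time map turns $M$ examples of an unknown pattern at inverse temperature $\beta_1$ into $\lfloor(1-\varepsilon)M\beta_1^2/\beta_2^2\rfloor$ independent examples of the same pattern at inverse temperature $\beta_2$, up to total variation error $\varepsilon$.*

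In other words, noisy examples can be exchanged for fewer clean ones, or the reverse, without learning the pattern. The exchange rate keeps the same form arbitrarily close to $T_{\rm crit}$.

### 4.5 Construction of the reductions

We treat the Gaussian tensor as a heat bath that exchanges signal with the examples. A quantity is called *negligible* if it is $O(N^{-q})$ for every $q$, uniformly over $J\in\mathcal J$.

Let $h=\langle J,\phi\rangle$ and $\Omega=\{\sigma:|h(\sigma)|\le1\}$. An *example at level $t\in\mathbb R$* is a sample from
$$\nu_t(\sigma)\propto e^{th(\sigma)}\mathbf 1_\Omega(\sigma).$$
Up to negligible errors, $\nu_0$ is uniform and $\nu_1=Q_J$ (see Appendix A). The restriction to $\Omega$ appears only in the analysis. It lets us use levels at which the paramagnetic state is merely metastable.

Fix a large *capacity* $C$ and put $c=C^{-1/2}$. A *bath at level $s\ge0$* is $X=s\sqrt C\,J+W$, which is a Gaussian observation of size $Cs^2$.

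**Collisions.** Take a bath $X$, configurations $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^b)$ and real amplitudes $a_1,\dots,a_b$. Write $\Phi(\boldsymbol\sigma)=\sum_ja_j\phi(\sigma^j)$. A collision has three steps.

1. Form $V=X+c\,\Phi(\boldsymbol\sigma)$.
2. Starting from $\boldsymbol\sigma$, run $N^3$ steps of heat-bath Glauber dynamics for $\pi_V(\boldsymbol\tau)\propto\exp\big(-\frac12|V-c\,\Phi(\boldsymbol\tau)|^2\big)$. Call the result $\boldsymbol\sigma'$.
3. Return $\boldsymbol\sigma'$ and the new bath $V-c\,\Phi(\boldsymbol\sigma')$.

Here and below, $|\cdot|$ is the Euclidean norm, also for matrices and tensors. Adding Gaussian noise and resampling is the basic move of proximal samplers [19]. Trading a conserved quantity with an auxiliary system goes back to Creutz's demon [20].

A collision brings the bath and the examples to a common level and leaves them almost independent, so the bath can be used again. We will need of order $C$ collisions, so the error of each must be small compared with $1/C$.

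**Proposition 1.** *There are constants $C_0$ and $K$ such that the following holds for large $N$ and $C\ge C_0N^{p-1}$. Set $\omega=N^{-1/2}+cN$. Inputs are independent, errors are total variation distances to independent outputs, and negligible errors are omitted.*

*(i) Let $s,u\in[0,2]$ and $t=(Cs+u)/(C+1)$. A collision with amplitude $1$ sends a bath at level $s$ and an example at level $u$ to a bath and an example at level $t$, with error at most*
$$K\big(C^{-1}+(CM_*)^{-1/2}\big).$$

*(ii) Let $n\ge2$, $k=9n^6$, $t\in\{\frac1n,\frac2n,\dots,1\}$ and $u=t\pm\frac1n\in[0,1]$. There is a level $s$ satisfying*
$$\big|C(s^2-t^2)-2kt(t-u)\big|\le3k/n^2\tag{3}$$
*and a polynomial-time map that sends a bath at level $s$ and $k$ examples at level $u$ to a bath and $k$ examples at level $t$, with error at most*
$$K\big(\omega\,C^{-1}+(CM_*)^{-1/2}\big).$$

*The level $s$ and the maps do not depend on $J$. The constants depend only on $p$ and $B$, and on $n$ in (ii).*

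The proof occupies Appendices B to E. The factor $\omega$ in (ii) is what makes a lossless reduction possible. For $p\ge5$, a plain collision achieves it. For $p=3$ and $p=4$, the covariance of $\phi(\sigma)$ depends on the level just enough to spoil it, and we cancel this dependence with an extra operation.

**Proof of Theorem 1.** Independent Gaussian observations $Y_1,Y_2$ of sizes $m_1,m_2$ can be merged into one of size $m_1+m_2$, namely $(\sqrt{m_1}Y_1+\sqrt{m_2}Y_2)/\sqrt{m_1+m_2}$. The inverse rotation, applied to one observation and fresh noise, splits it into two independent ones. This is Gaussian cloning [21].

We keep a Gaussian *reserve*. At each step, we split off a bath at the required level $s$, apply Proposition 1, and merge the resulting bath back. The size of the reserve decreases by $C(s^2-t^2)$. If each step is replaced by its ideal output, all stored objects remain independent with the stated laws. The total error is therefore at most the sum of the errors of the steps. There are polynomially many steps, so the negligible errors add up to $o(1)$.

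*(a), from tensor to examples.* Take $L\ge6$ and $C=LM/2$. Apply (i) $M$ times, each time with a fresh uniform configuration, $u=0$ and $s=1+1/C$. Then $t=1$. Each step costs $2+1/C\le3$, so a reserve of size $LM$ suffices.

*(a), from examples to tensor.* Take $C=LM/4$ and start with a bath of pure noise. Apply (i) to each example in turn, with $u=1$. The final level is $1-(1+1/C)^{-M}\ge M/(C+M)$. The final size is thus at least $M^2/(4C)=M/L$.

In both directions, the error is $O(L^{-1/2})+o(1)$ because $M\le M_*$. A large $L$ makes it less than $\varepsilon$ and ensures $C\ge C_0N^{p-1}$.

*(b), from tensor to examples.* Take $n=\lceil16/\varepsilon\rceil$ and $C=\varepsilon M/2$. Use (ii) to raise $\lceil M/k\rceil$ groups of $k$ uniform configurations through the levels $\frac1n,\frac2n,\dots,1$. By (3), a group costs at most
$$\sum_{j=1}^n\frac{2kj+3k}{n^2}=k\Big(1+\frac4n\Big),$$
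and every bath has size at most $C+2k$. A reserve of size $(1+\varepsilon)M$ therefore suffices for large $N$.

*(b), from examples to tensor.* Keep the same $n$. Apply part (a), with error $\varepsilon/2$ and $\alpha_1=1$, to $M_1=\lfloor\varepsilon M/4\rfloor$ examples. This is allowed for large $\alpha_0$, and it creates a reserve of size $2C:=M_1/L$. Use (ii) to lower the other examples from level $1$ to level $\frac1n$, in groups of $k$. By (3), each group increases the reserve by at least
$$\sum_{j=1}^{n-1}\frac{2kj-3k}{n^2}\ge k\Big(1-\frac4n\Big).$$
The reserve never falls below $2C-k\ge C+2k$, so every bath can be supplied. Its final size is at least $(M-M_1-k)(1-4/n)\ge(1-\varepsilon)M$.

In both directions of (b), we use (ii) at most $M$ times, and $M/C$ is bounded independently of $\alpha_0$. These steps contribute an error
$$O\big(\omega+\sqrt{M/M_*}\big)+o(1)=O(\alpha_0^{-1/2})+o(1),$$
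with constants independent of $\alpha_0$. We choose $\alpha_0$ last, so that this error is below $\varepsilon/2$ and $C\ge C_0N^{p-1}$. ∎

## 5 Conclusion

We showed that the examples of a paramagnetic $p$-body teacher and a Gaussian observation of its couplings can be converted into each other in polynomial time. Below $N^{3p/2-2}$ examples, the conversion is lossless exactly when the load diverges. The equivalence is unconditional. The hardness of the $gR$ phase remains conditional, but any proof or refutation of it now carries over to tensor PCA.

Several questions remain open. We do not know the best conversion rate at a given finite load, or whether efficient maps can reach it. Theorem 2 concerns maps that do not know $T^*$, and it would be interesting to extend it to a known temperature. Finally, a collision uses little more than the exponential form of the Gibbs distribution, so the method may extend to teachers with hidden units.

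## A Elementary estimates

In the Appendices, $K$ denotes constants that do not depend on $N$, $C$ or $J$. They may depend on $p$ and $B$, and on fixed bounds for the levels, the amplitudes and the number of configurations in a collision. Norms $\|\cdot\|_q$ refer to $\mathbb E_0$. We put
$$\kappa=N^{1-p/2},\qquad\Lambda(\sigma)=\sum_{|S|=p}\sigma_S,\qquad\bar\sigma=\frac1N\sum_i\sigma_i .$$
Then $\|h\|_2=|J|\le B\kappa$ and $\langle\phi(\sigma),\phi(\sigma')\rangle=\Lambda(\sigma\sigma')$, where $\sigma\sigma'$ is the entrywise product.

By hypercontractivity [22, Chapter 9], a polynomial $g$ of degree at most $p$ satisfies $\|g\|_q\le(q-1)^{p/2}\|g\|_2$ for $q\ge2$. Hence
$$\|h\|_q\le K_q\kappa,\qquad\|\Lambda\|_q\le K_qN^{p/2}.\tag{4}$$
By Markov's inequality, $\Omega^c$ has negligible uniform measure. Since $\mathbb E_0e^h\ge1$ and $\mathbb E_0e^{rh}\le2$, Hölder's inequality shows that $Q_J(\Omega^c)$ is negligible too. This proves the claims about $\nu_0$ and $\nu_1$ in Section 4.5.

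Counting the index tuples with a repetition gives
$$|p!\,\Lambda-(N\bar\sigma)^p|\le p^2N^{p-1}.\tag{5}$$
Thus $N^{1-p}|\Lambda|\le N\bar\sigma^2+p^2$. Since $\mathbb E_0e^{N\bar\sigma^2/4}\le\sqrt2$, we obtain
$$\mathbb E_0\exp\big(\tfrac14N^{1-p}|\Lambda|\big)\le K.\tag{6}$$

**Proof of Lemma 1.** Take $B=P\beta_0p!$ and $1<r<r'$ with $r'\beta_0<\beta_{\rm crit}$. By a gauge transformation, we may take $h=\theta\Lambda$. By (5),
$$r'h\le(r'\beta_0/\beta_{\rm crit})\,NI(|\bar\sigma|)+K .$$
Chernoff's bound gives $\mathbb P_0(NI(|\bar\sigma|)\ge y)\le2e^{-y}$, so $\mathbb E_0e^{r'h}$ is bounded. Since $\|h\|_2\to0$, uniform integrability gives $\mathbb E_0e^{rh}\to1$, uniformly in $\beta^*\le\beta_0$.

For $P$ independent patterns, $\mathbb E_0e^{rh}$ is at least $1$, and its mean over the patterns is $(\mathbb E_0e^{r\theta\Lambda})^P\to1$. Markov's inequality concludes the proof. ∎

## B Moments of an example

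Let $\Delta_\ell(t)=\mathbb E_{\nu_t}\phi^{\otimes\ell}-\mathbb E_0\phi^{\otimes\ell}$. Define a $D\times D$ matrix $\Gamma$ and an exponent $d$ as follows.

- For $p=3$, let $d=2$. If $S\triangle S'=\{i,i'\}$, let $\Gamma_{SS'}=\sum_FJ_{F\cup i}J_{F\cup i'}$, where $F$ runs over the pairs avoiding $i$ and $i'$. All other entries are zero.
- For $p=4$, let $d=1$ and $\Gamma=\mathbb E_0[h\,\phi\otimes\phi]$.
- For $p\ge5$, let $d=1$ and $\Gamma=0$.

**Lemma 2.** *For bounded $t$, we have $|\Gamma|\le K$, $|\Delta_1(t)|\le K\kappa$ and*
$$|\Delta_1(t)-tJ|\le KM_*^{-1/2},\qquad|\Delta_2(t)-t^d\Gamma|\le KN^{-1/2}.\tag{7}$$
*Moreover, if $z^2\le N^{1-p}/16$, then*
$$\sum_{\ell\ge3}\frac{z^{2\ell}}{\ell!}|\Delta_\ell(t)|^2\le Kz^6N^2,\qquad\sum_{\ell\ge1}\frac{z^{2\ell}}{\ell!}|\mathbb E_0\phi^{\otimes\ell}|^2\le Kz^4N^p.\tag{8}$$

*Proof.* Let $1+g$ be the density of $\nu_t$ with respect to the uniform law, so that $\Delta_\ell=\mathbb E_0[g\,\phi^{\otimes\ell}]$. Taylor's formula and (4) give
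$$g=th+\frac{t^2}2(h^2-|J|^2)+g_3,\qquad\|g_3\|_2\le K\kappa^3.\tag{9}$$
All three terms have mean zero. The second has norm at most $K\kappa^2$ and contains only monomials of even degree.

*First moment.* The vector $\Delta_1$ lists the Fourier coefficients of $g$ of degree $p$. Hence $|\Delta_1-tJ|$ is at most $K\kappa^2$ for even $p$, and at most $K\kappa^3$ for odd $p$. Both are at most $KN^{1-3p/4}=KM_*^{-1/2}$. Also $|\Delta_1|\le\|g\|_2\le K\kappa$.

*A counting bound.* For any function $f$ with Fourier coefficients $\hat f(A)$,
$$\big|\mathbb E_0[f\phi^{\otimes\ell}]\big|^2=\sum_A\hat f(A)^2\,n_\ell(A),$$
where $n_\ell(A)=\mathbb E_0[\Lambda^\ell\sigma_A]$ counts the $\ell$-tuples of $p$-sets with symmetric difference $A$. This number vanishes unless $|A|\le\ell p$ and $|A|\equiv\ell p\pmod 2$. It depends only on $|A|$, so Parseval's identity and (4) give
$$n_\ell(A)\le\binom N{|A|}^{-1/2}\|\Lambda^\ell\|_2\le K_\ell N^{(\ell p-|A|)/2}.\tag{10}$$

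*Second moment.* For $\ell=2$, only even degrees $|A|\ge2$ contribute. By (10), the parts of (9) contribute matrices with the following squared norms.

| Part of $g$ | Bound on the squared norm |
|---|---|
| $th$ | $KN^{2-p/2}$ for even $p$, zero for odd $p$ |
| degree $2$ of the quadratic term | $K\kappa^4N^{p-1}=KN^{3-p}$ |
| higher degrees of the quadratic term | $K\kappa^4N^{p-2}\le K/N$ |
| $g_3$ | $K\kappa^6N^{p-1}\le K/N$ |

All are $O(1/N)$, except for the first when $p=4$ and the second when $p=3$. In these two cases, the exceptional matrix is $t^d\Gamma$ and has bounded norm. This proves (7).

*Higher moments.* For $3\le\ell\le5$, (9) and (10) give
$$|\Delta_\ell|^2\le KN^{\ell p/2}\big(\kappa^2N^{-p/2}+\kappa^4N^{-1/2}\big)\le KN^{2+(\ell-3)p/2}.$$
Since $z^2N^{p/2}\le N^{1-p/2}\le N^{-p/6}$, these terms contribute at most $Kz^6N^2$. For the others, take independent uniform $\sigma,\sigma'$. Then
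$$\sum_{\ell\ge6}\frac{z^{2\ell}}{\ell!}|\Delta_\ell|^2=\mathbb E\Big[g(\sigma)g(\sigma')\sum_{\ell\ge6}\frac{(z^2\Lambda(\sigma\sigma'))^\ell}{\ell!}\Big]\le\|g\|_2^2\,\big\|(z^2\Lambda)^6e^{z^2|\Lambda|}\big\|_2 .$$
By (4) and (6), this is at most $K\kappa^2(z^2N^{p/2})^6\le K\kappa^2z^6N^p=Kz^6N^2$.

Finally, the second sum in (8) equals $\mathbb E_0e^{z^2\Lambda}-1$. Since $\mathbb E_0\Lambda=0$, it is at most $\mathbb E_0[z^4\Lambda^2e^{z^2|\Lambda|}]\le Kz^4N^p$. ∎

## C Gaussian smoothing

For a compactly supported signed measure $\mu$ on $\mathbb R^D$, write $\mu^{(\ell)}=\int x^{\otimes\ell}d\mu$ and
$$[\mu]_R^2=\sum_{\ell\ge0}\frac{R^{2\ell}}{\ell!}|\mu^{(\ell)}|^2 .$$
Convolve $\mu$ with the standard Gaussian law. The density of the result with respect to that law has squared $L^2$ norm $\iint e^{\langle x,x'\rangle}d\mu\,d\mu=[\mu]_1^2$. Its total variation norm is therefore at most $[\mu]_1$.

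The binomial formula and the Cauchy–Schwarz inequality give
$$\frac{|(\mu*\mu')^{(\ell)}|^2}{\ell!}\le2^\ell\sum_{j=0}^\ell\frac{|\mu^{(j)}|^2}{j!}\,\frac{|\mu'^{(\ell-j)}|^2}{(\ell-j)!},$$
and hence
$$[\mu*\mu']_R\le[\mu]_{\sqrt2R}\,[\mu']_{\sqrt2R}.\tag{11}$$

Fix a number $q$ of summands and let $R=2^{q/2}$. We call a bounded random vector with law $\mu$ *admissible*, with reference probability law $\mu^\circ$, if:

- $[\mu^\circ-\delta_0]_R\le Kc^2N^{p/2}$;
- the first two moments of $\mu-\mu^\circ$ have norms at most $Kc\kappa$ and $Kc^2$, respectively;
- the terms $\ell\ge3$ of $[\mu-\mu^\circ]_R^2$ sum to at most $(Kc^2\omega)^2$.

For $C\ge C_0N^{p-1}$ with $C_0$ large, we have $c\le\kappa$, $\omega\le2$ and $c^2N^{p/2}\le1$. In particular, $[\mu-\mu^\circ]_R\le Kc\kappa$.

Two kinds of vectors are admissible for bounded $a$ and $t$. The first is $ca\,\phi(\sigma)$ with $\sigma\sim\nu_t$, with the reference obtained from uniform $\sigma$. This follows from Lemma 2 with $z=R|a|c$. The second is the constant vector $caJ$, with reference $\delta_0$. Its second moment has norm at most $Kc^2\kappa^2\le Kc^2\omega$.

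**Lemma 3.** *Let $(x_j)_{j\le q}$ and $(x_j')_{j\le q}$ be two families of independent admissible vectors, independent of $W$, where $x_j$ and $x_j'$ have the same reference. The total variation distance between $W+\sum_jx_j$ and $W+\sum_jx'_j$ is at most*
$$\Big|\sum_j(\mathbb Ex_j-\mathbb Ex_j')\Big|+\Big|\sum_j(\mathbb Ex_j^{\otimes2}-\mathbb Ex_j'^{\otimes2})\Big|+Kc^2\omega .$$

*Proof.* Write $\mu_j=\delta_0+(\mu_j^\circ-\delta_0)+(\mu_j-\mu_j^\circ)$ and expand $\mu_1*\dots*\mu_q$. The terms with no factor of the third kind are the same for both families. The terms with one such factor and all other factors $\delta_0$ sum to $\sum_j(\mu_j-\mu_j^\circ)$. By (11), each remaining term has $[\cdot]_1$ norm at most
$$K\big(c^2\kappa^2+c\kappa\cdot c^2N^{p/2}\big)=Kc^2(\kappa^2+cN)\le Kc^2\omega .$$
It remains to bound $[\sum_j(\mu_j-\mu_j')]_1$. Its term $\ell=0$ vanishes, the terms $\ell=1,2$ are those displayed, and the rest is at most $Kc^2\omega$ by admissibility. ∎

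## D Relaxation of a collision

Define the *ideal collision* by replacing the Glauber dynamics with an exact sample from $\pi_V$ conditioned on $\Omega^b$. Its output depends on the input only through $V$.

**Lemma 4.** *The ideal collision preserves the product law of a bath at level $t$ and examples $\sigma^j$ at levels $a_jt$.*

*Proof.* Under this law, the density of $(V,\boldsymbol\sigma)$ is proportional to
$$\mathbf 1_{\Omega^b}\exp\Big(t\langle J,\Phi\rangle-\tfrac12|V-c\Phi-tJ/c|^2\Big)\ \propto\ \mathbf 1_{\Omega^b}\,e^{-|V-c\Phi|^2/2}\,e^{t\langle J,V\rangle/c}.$$
The ideal collision thus resamples $\boldsymbol\sigma$ from its conditional law given $V$. ∎

To compare the two collisions, we use a result of Anari, Jain, Koehler, Pham and Vuong [23, Theorem 2]. There are absolute constants $A_1,A_2>0$ with the following property. If a multilinear polynomial $H$ in $v$ variables satisfies $\|\nabla^2H\|_{\rm op}\le A_1$ on $\{-1,1\}^v$, then Glauber dynamics for the law proportional to $e^H$ has spectral gap at least $1/(A_2v)$.

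**Lemma 5.** *Let $X=sJ/c+x+W$ and $\sigma^j\sim\nu_{u_j}$, where $x,W,\sigma^1,\dots,\sigma^b$ are independent and $|x|\le1$. Suppose that $b$, $s$, $u_j$ and $a_j$ are bounded and that $C_0$ is large. Then the outputs of the real and ideal collisions are at negligible total variation distance.*

*Proof.* We must show that the distance between the two output laws, given the input, has negligible mean. Let $\tilde h$ be $h$ clipped to $[-1,1]$. Consider the auxiliary input in which $x=0$ and $\sigma^j$ has law proportional to $e^{a_js\tilde h}$. The actual input has a density of bounded $L^2$ norm with respect to it. By the Cauchy–Schwarz inequality, it suffices to treat the auxiliary input.

*Removing the clipping.* Put $U=V-sJ/c=W+c\Phi(\boldsymbol\sigma)$ and $H(\boldsymbol\tau)=-\frac12|U-c\Phi(\boldsymbol\tau)|^2$. Then
$$\pi_V(\boldsymbol\tau)\propto\exp\Big(H(\boldsymbol\tau)+s\sum_ja_jh(\tau^j)\Big).$$
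Let $\tilde\pi$ be the same law with $\tilde h$ in place of $h$. It is the conditional law of $\boldsymbol\sigma$ given $U$. The Glauber chain for $\tilde\pi$ started at $\boldsymbol\sigma$ is therefore stationary. After averaging over $U$, each of its states has a bounded density with respect to the uniform law.

Except with negligible probability, all these states and their neighbors lie in $\Omega^b$. There, the chains for $\tilde\pi$ and $\pi_V$ have the same transition probabilities, so they can be coupled to agree. Likewise, the mass of $\tilde\pi$ outside $\Omega^b$ has negligible mean, and $\tilde\pi$ and $\pi_V$ agree when conditioned on $\Omega^b$. It remains to show that the chain for $\tilde\pi$ mixes.

*Mixing.* Up to a constant, $H$ is the multilinear polynomial
$$c\sum_ja_j\langle W,\phi(\tau^j)\rangle+c^2\sum_{i,j}a_ia_j\Lambda(\sigma^i\tau^j)-c^2\sum_{i<j}a_ia_j\Lambda(\tau^i\tau^j).$$
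View $W$ as a symmetric tensor that vanishes on repeated indices. Its value on $p$ fixed unit vectors is Gaussian with variance at most $p!$. A union bound over nets shows that its injective norm is at most $K\sqrt N$, except with probability $e^{-N}$.

On this event, the first sum has Hessian norm at most $KcN^{(p-1)/2}$. The Hessian of each $\Lambda$ term has absolute row sums at most $3N^{p-1}$. Hence $\|\nabla^2H\|_{\rm op}\le KC_0^{-1/2}\le A_1$. The oscillation of $H$ is at most $KN$.

By [23], the law proportional to $e^H$ has spectral gap at least $1/(KN)$. The density of $\tilde\pi$ with respect to this law is bounded above and below. Variances and Dirichlet forms thus change by bounded factors, and $\tilde\pi$ also has gap at least $1/(KN)$. The heat-bath chain has nonnegative spectrum, and $\min\tilde\pi\ge e^{-KN}$. After $N^3$ steps from any state, its distance to $\tilde\pi$ is at most $e^{KN-N^2/K}$. ∎

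## E Proof of Proposition 1

By Lemmas 4 and 5, it suffices to compare the law of $V$ under the actual input with its law under the product distribution of Lemma 4. We subtract $tJ/c$ from both and apply Lemma 3.

### E.1 Plain collisions

In part (i), $C(s-t)=t-u$. The two vectors to be compared are
$$W+c(t-u)J+c\,\phi(\sigma)\quad\text{and}\quad W+c\,\phi(\sigma'),$$
where $\sigma\sim\nu_u$ and $\sigma'\sim\nu_t$. By (7), the first term in Lemma 3 is at most $KcM_*^{-1/2}$. The other two are at most $Kc^2$. This proves (i).

### E.2 Compensated collisions

In part (ii), the $k$ examples enter one collision, each with amplitude $1$. By (7), they contribute $c^2k(u^d-t^d)\Gamma+O(c^2\omega)$ to the second-moment difference in Lemma 3. We cancel the leading term as follows. The parameters $a$, $x$ and $\gamma$ are zero unless specified.

**Case $p\ge5$.** Here $\Gamma=0$, and nothing is needed.

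**Case $p=4$, or $p=3$ with $u>t$.** Add a fresh uniform configuration to the collision, and discard it afterwards. Give it a real amplitude $a$ with
$$a^{2+d}=k(u^d-t^d)/t^d .$$
Such an $a$ exists in these cases. The new configuration has level $0$ in the input and level $at$ in Lemma 4. Its contribution is $-c^2a^2(at)^d\Gamma+O(c^2\omega)$, which gives the cancellation. Since $0\le u/t\le2$, we have
$$a^2\le(3k)^{2/3}=k/n^2.\tag{12}$$

**Case $p=3$ with $u<t$.** We randomly rotate the bath before the collision. Choose an ordered couple $(F,F')$ of disjoint pairs of sites uniformly, along with a uniform sign. For every $i\notin F\cup F'$, rotate the coordinates $(X_{F\cup i},X_{F'\cup i})$ by the same angle $\pm\zeta$, where
$$\zeta=\frac{N^2}C\sqrt{\frac{k(t^2-u^2)}{8t^2}}.$$
Call this rotation $O$, and let $\bar X=s\sqrt C\,J$. The rotated noise is standard Gaussian and independent of $O$. The bath thus has the law of $\bar X+x+W$, with $x=(O-\mathrm{Id})\bar X$. We compute the moments of $x$, using the bound $s=t+O(1/C)$ verified in Section E.3.

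The entries of $\bar X$ are $O(\sqrt C\,N^{-2})$. Hence $x$ has at most $2N$ nonzero entries, each $O(c)$, and $|x|^2\le Kc^2N\le K/N$. Each coordinate is rotated with the same probability, which is $O(N^{-2})$. Averaging over the sign gives
$$\mathbb Ex=-\gamma\bar X,\qquad0\le\gamma\le K\zeta^2/N^2\le KN^2/C^2,$$
where $\gamma$ depends on neither $J$ nor $s$.

For the second moment, suppose first that $S\triangle S'=\{i,i'\}$. Both coordinates are rotated exactly when one of the chosen pairs is $S\cap S'$ and the other avoids $S\cup S'$. Therefore
$$\mathbb E\,x_Sx_{S'}=\frac2{\binom N2\binom{N-2}2}\sum_{F\cap(S\cup S')=\emptyset}\Big[\sin^2\!\zeta\;\bar X_{F\cup i}\bar X_{F\cup i'}+(1-\cos\zeta)^2\bar X_S\bar X_{S'}\Big].$$
The sum omits only $O(N)$ of the pairs in the definition of $\Gamma_{SS'}$. Since $8\zeta^2t^2C/N^4=c^2k(t^2-u^2)$, it follows that
$$\mathbb E\,x_Sx_{S'}=c^2k(t^2-u^2)\Gamma_{SS'}+O\big(c^2N^{-2}(\zeta^2+N^{-1})\big).$$
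There are $O(N^4)$ such entries. The $O(N^3)$ diagonal entries are $O(c^2N^{-2})$. Each of the remaining $O(N^6)$ entries requires one chosen pair to lie in $S$ and the other in $S'$, so it is $O(c^2N^{-4})$. As $\zeta^2\le K(cN)^4\le K\omega$, we get
$$\big|\mathbb Ex^{\otimes2}-c^2k(t^2-u^2)\Gamma\big|\le Kc^2\omega,$$
which is the required cancellation.

Finally, for an independent copy $x'$ and $\ell\ge3$,
$$|\mathbb Ex^{\otimes\ell}|^2=\mathbb E\langle x,x'\rangle^\ell\le(K/N)^{\ell-2}\,|\mathbb Ex^{\otimes2}|^2 .$$
Together with $|\mathbb Ex|\le Kc\kappa$, this shows that $x$ is admissible with reference $\delta_0$. It also satisfies the hypothesis of Lemma 5 for large $N$.

### E.3 Choice of the bath level

In all three cases, define $s$ by
$$C(1-\gamma)s+ku=(C+k+a^2)\,t.\tag{13}$$
Since $C\gamma\le K/C_0$, the quantity
$$C(s-t)=k(t-u)+a^2t+C\gamma s$$
is bounded. For the actual input,
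$$V-tJ/c=W+c\,C(s-t)J+x+c\,\Phi(\boldsymbol\sigma),$$
which is $W$ plus at most $k+3$ independent admissible vectors. For the law of Lemma 4, the two middle terms are replaced by zero.

By (7) and (13), the first term in Lemma 3 is at most $KcM_*^{-1/2}$. By Section E.2, the second is at most $Kc^2\omega$. This gives the error bound in (ii). Moreover,
$$C(s^2-t^2)=2kt(t-u)+2a^2t^2+O(1/C_0).$$
With (12), this gives (3) for large $C_0$. ∎

## F Proof of Theorem 2

Run the map under $J=0$. Its input and output consist, in some order, of examples $\sigma^1,\dots,\sigma^M$ and a tensor $Y$. Up to a vanishing total variation error, the examples are independent and uniform, and $Y$ is standard Gaussian. Let $\xi$ be an independent uniform pattern, and put
$$Z=\frac1{\sqrt M}\sum_j\phi(\sigma^j),\qquad v=\frac{\phi(\xi)}{\sqrt D}.$$
Denote the statistics $\langle v,Z\rangle$ and $\langle v,Y\rangle$ by $U_{\rm in}$ and $U_{\rm out}$, according to the direction of the map. Each converges to a standard Gaussian, by (4) and Lyapunov's theorem. We pass to a subsequence along which they converge jointly, to $(G_{\rm in},G_{\rm out})$.

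*The input and output must be correlated.* For fixed $y\ge0$, the couplings $J=yv/\sqrt M$ form a teacher (2) with $\beta^*=O(N^{-1/2})$, so the map is accurate for them. By (4) and (6),
$$\mathbb E_0e^{\langle J,\phi\rangle}=1+\frac{y^2}{2M}+O(M^{-3/2}).$$
The log-likelihood ratio of the examples against $J=0$ is thus $y\langle v,Z\rangle-y^2/2+o(1)$. For $\mathcal G(m)$, it is exactly $y'\langle v,Y\rangle-y'^2/2$, with $y'=y\sqrt{m/M}$.

In either direction, a teacher that shifts the input statistic by $\tau$ must therefore shift the output statistic by $\sqrt\rho\,\tau$. The map does not depend on $J$, so the likelihood ratio of the input and output together is that of the input. Le Cam's third lemma [18] shows that $G_{\rm out}$ has law $\mathcal N(\sqrt\rho\,\tau,1)$ after tilting by $e^{\tau G_{\rm in}-\tau^2/2}$. Differentiating its mean at $\tau=0^+$ gives
$$\mathbb E[G_{\rm in}G_{\rm out}]=\sqrt\rho.\tag{14}$$

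*The correlation is limited by the number of datasets.* Choose $\eta>0$ and $w\in(0,1)$ with $w^2>1-4^{-\alpha}$. Consider the event
$$\mathcal K=\big\{|Z|^2\le(1+\eta)D,\quad|Y|^2\le(1+\eta)D,\quad\langle Z,Y\rangle\le w|Z||Y|\big\}.$$
For uniform examples, $|Z|^2$ has mean $D$ and variance at most $2D$. The same holds for the squared norm of a standard Gaussian vector.

The vector $Z$ lies in a fixed set of at most $2^{MN}=2^{(\alpha+o(1))D}$ points. A Gaussian vector has cosine larger than $w$ with a fixed direction with probability $(1-w^2)^{(1/2+o(1))D}$. Since $1-w^2<4^{-\alpha}$, a union bound gives $\mathbb P(\mathcal K)\to1$.

Given $(Z,Y)$, the statistics $U_{\rm in}$ and $U_{\rm out}$ are centered polynomials of degree $p$ in $\xi$, with covariance $\langle Z,Y\rangle/D$. On $\mathcal K$, their variances are at most $1+\eta$. By hypercontractivity, $U_{\rm in}U_{\rm out}\mathbf 1_{\mathcal K}$ is bounded in $L^2$, and hence uniformly integrable. Equation (14) now gives
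$$\sqrt\rho=\lim\mathbb E\big[U_{\rm in}U_{\rm out}\mathbf 1_{\mathcal K}\big]\le w(1+\eta).$$
Letting $\eta\to0$ and $w^2\to1-4^{-\alpha}$ completes the proof. ∎
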